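# Worst-Case Limits of Preference Translation in Individual Minima-Informed Decision-Making

Claude

*Autonomous unpublished manuscript*

**Abstract.** Individual minima-informed decision-making (DM) maps a preference vector to a point on the Pareto front with one optimization beyond the individual minima. Herrmann-Wicklmayr and Flaßkamp rate such methods by a translation metric, based on the geodesic distance to a Karcher mean of the individual minima. This paper bounds how far that rating can be improved by adaptive, randomized methods that access the problem only through solutions of scalarized problems. Geodesics are taken on the exact front. If the front is a convex graph of slope at most $k$ over a convex domain orthogonal to the shooting direction, normal boundary intersection (NBI) has a mean error of at most $k^2$ times the root-mean-square radius of the individual minima. For $k<1/\sqrt2$ and a large number $n$ of objectives divisible by four, subexponentially many optimizations cannot lower this factor below $(\pi/4)k^2+O(k^4)$. On general convex problems with $n\ge3$, no fixed number of optimizations guarantees a metric above $\min\{0.85,\,3/\sqrt n\}$. For two objectives and connected fronts, the exact worst-case metric of normalized NBI is $2/(1+2^{1/4})\approx91.36\%$.

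**Keywords:** multi-objective optimization, informed decision-making, individual minima, normal boundary intersection, Karcher mean, lower bounds

## 1 Introduction

A multi-objective controller has to choose one point of a Pareto front (PF) at every sampling instant, and it has time for only a few optimizations. The methods studied in [1] therefore compute the individual minima (IM) and then solve a single scalarized problem, for instance by NBI [2]. To compare such methods, [1] assigns to each preference the corresponding Karcher mean [3] of the IM on the PF. The average distance from this target defines a translation metric, and values above 90% are regarded as excellent. On two examples with three objectives, the best methods reach about 94%. This leaves open what can be guaranteed, and whether other scalarizations or more optimizations would help.

Existing work addresses neighboring questions. Worst-case sample counts are known for approximating bi-objective fronts [4, 5]. Scalarization weights can be steered toward uniform arc length [6] or toward a prescribed distribution on the front [7]. Non-extreme IM exclude regions with extreme trade-offs [8]. For Karcher means, there are distortion estimates under curvature bounds [9] and statistical lower bounds near non-uniqueness [10]. No worst-case bound on the translation metric appears to be known.

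The contribution has three parts. The lower bounds concern methods that see the problem only through solutions of scalarized problems.

1. *Two objectives:* The exact worst-case metric of normalized NBI on connected fronts is determined. It exceeds 90% (Theorem 1).
2. *Convex graphs of slope at most $k$ over convex domains:* NBI has a relative error of at most $k^2$, without any smoothness assumption (Theorem 2). For small $k$ and many objectives, this is optimal up to a factor tending to $4/\pi$ among methods with subexponentially many optimizations (Theorem 3). Both statements use a root-mean-square scaling.
3. *General convex problems with $n\ge3$ objectives:* No fixed number of optimizations guarantees more than 85%, and the bound tends to zero as $n\to\infty$ (Theorem 4).

Section 2 fixes the setting. Section 3 proves the guarantees for NBI, Section 4 proves the lower bounds, and Section 5 concludes.

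**Notation.** Inequalities, minima, maxima and positive parts $(\cdot)_+$ of vectors are taken per component. The symbols $e_i$, $\mathbf 1$ and $\mathbf 1_T$ denote a unit vector, the vector of ones and the indicator vector of a set $T$. The Euclidean norm is $|\cdot|$, and $\operatorname{sum}(v):=\sum_iv_i$.

## 2 Preference Translation

### 2.1 Problem Statement

A problem is identified with its compact feasible image $Y\subset\mathbb R^n$, whose coordinates are to be minimized. It is called *convex* if $Y$ is convex. Its PF $S$ consists of the nondominated points of $Y$.

Each coordinate $y_i$ is assumed to have a unique minimizer $A_i\in Y$. These IM form the pay-off matrix $\Phi=[A_1,\dots,A_n]$. Lengths are measured in the normalized image space, in which every row of $\Phi$ has minimum 0 and maximum 1. For $\delta\ge0$, the *regularized* IM of [1] minimize, in this space, the weighted sums with weight $1-(n-1)\delta$ on one objective and $\delta$ on the others.

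All fronts considered below are compact, and any two of their points are joined by a rectifiable path. The length of a shortest such path in $S$ is denoted by $d$.

### 2.2 Performance Metrics

For a preference $\beta$ in the unit simplex, the *target* $P(\beta)$ is a minimizer over $S$ of
$$f_\beta(X):=\sum_i\beta_i\,d(X,A_i)^2 .$$
If there are several, any measurable choice is allowed. Let $r_i:=d(P(\mathbf 1/n),A_i)$ and
$$s:=\frac1n\sum_ir_i,\qquad \rho:=\Big(\frac1n\sum_ir_i^2\Big)^{1/2}.$$

**Definition 1** (Translation metrics). Suppose that a method returns $y(\beta)$. Its mean error is $\bar e:=\mathbb E\,d(y(\beta),P(\beta))$, where the expectation is over uniformly distributed $\beta$ and the random choices of the method. Its metrics are
$$m_{\rm transl}:=1-\bar e/s,\qquad m_{\rm rms}:=1-\bar e/\rho .$$

The first is the metric of [1], with the mesh replaced by the exact front and the sampled preferences by the uniform distribution. Since $s\le\rho$, one has $m_{\rm transl}\le m_{\rm rms}$. A dominated output may be charged any error that is at least its Euclidean distance from the target, because the lower bounds use only that distance.

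**Lemma 1.** $\ \mathbb E\sum_i\beta_i\,d(P(\beta),A_i)\le\min\{\rho,3s\}$.

*Proof.* By minimality, $f_\beta(P(\beta))\le\sum_i\beta_ir_i^2$. Jensen's inequality gives the bound $\rho$. With $\Delta:=d(P(\beta),P(\mathbf 1/n))$, the triangle inequality gives $\sum_i\beta_i(\Delta-r_i)^2\le\sum_i\beta_ir_i^2$, so $\Delta\le2\sum_i\beta_ir_i$. Hence $\sum_i\beta_id(P(\beta),A_i)\le3\sum_i\beta_ir_i$, whose mean is $3s$. ∎

In particular, returning $A_i$ with probability $\beta_i$ always achieves $m_{\rm rms}\ge0$.

### 2.3 Decision-Making Methods

**Definition 2** (Method with budget $Q$). The method receives $\beta$ and $\Phi$. It then poses at most $Q$ problems $\min_{y\in Y}F(y)$. The lower semicontinuous functions $F:\mathbb R^n\to\mathbb R\cup\{\infty\}$ may be chosen adaptively and at random. Each answer is the lexicographically smallest global minimizer, or "infeasible" if $F\equiv\infty$ on $Y$. The method returns one of the points obtained or an IM. All choices are assumed to be measurable.

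This covers weighted sums, Pascoletti–Serafini problems, bounds on the objectives and nonconvex scalarizations. The six methods of [1] have $Q=1$.

NBI with shooting direction $-\nu$, where $\nu\ge0$ and $|\nu|=1$, solves
$$\max_{y\in Y,\ l\in\mathbb R}\ l\quad\text{s.t.}\quad y\le\Phi\beta-l\nu. \tag{1}$$
If the line $\Phi\beta+\mathbb R\nu$ meets $S$ in a point $B=\Phi\beta-l_0\nu$, then (1) returns $B$. Indeed, every feasible pair with $l\ge l_0$ satisfies $y\le B$, and therefore $y=B$.

## 3 Guarantees for Normal Boundary Intersection

### 3.1 Two Objectives

For $n=2$, the quasi-normal and the visual normal of [1] both point along $-\mathbf 1$ after normalization.

**Theorem 1** (Two objectives). *Let $n=2$ and let $S$ be compact and connected. Then NBI with direction $-\mathbf 1$ satisfies*
$$m_{\rm transl}\ge\frac{2}{1+2^{1/4}},$$
*and no larger constant is valid for this method.*

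*Proof.* Put $t=(1+y_1-y_2)/2$ and $w=(y_1+y_2)/2$. Since no point of $S$ dominates another and $S$ is connected, $S$ is the graph of a 1-Lipschitz function $w(t)$ on $[0,1]$. Let $\tau(t)$ be the fraction of arc length up to $t$. Then $\tau'\in[l,\sqrt2\,l]$ almost everywhere, for some $l\in[1/\sqrt2,1]$.

NBI returns the point with $t=\beta_2$. The target has $\tau=\beta_2$, and $s$ is half the length of $S$. Thus $\bar e/s=2\int_0^1|\tau(t)-t|\,dt$.

The function $\tau(t)-t$ vanishes at 0 and 1. Its slope lies in $[-b,a]$, where $a=\sqrt2\,l-1$ and $b=1-l$. On an interval of length $h$ between consecutive zeros, its absolute value lies below a triangle of area $h^2ab/(2(a+b))$. Since the squared lengths sum to at most 1,
$$\frac{\bar e}{s}\le\frac{ab}{a+b}=\frac{\sqrt2+1-\sqrt2\,l-1/l}{\sqrt2-1}\le\frac{2^{1/4}-1}{2^{1/4}+1}.$$

For sharpness, let $w$ be a symmetric tent with slopes $\pm(1-\varepsilon)$ on $[0,1/(1+2^{1/4})]$ and constant afterwards. As $\varepsilon\to0$, one has $l\to2^{-1/4}$, and both inequalities become equalities. ∎

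### 3.2 Fronts of Bounded Slope

**Definition 3** ($k$-regular front). The PF is *$k$-regular with respect to $\nu$* if
$$S=\{X+u(X)\nu\mid X\in D\},$$
where $D\subset\nu^\perp$ is compact and convex, and $u$ is convex and $k$-Lipschitz.

Comparing geodesic with Euclidean distances gives an error of order $k$ on such fronts. Convexity improves this to $k^2$.

**Theorem 2** (Quadratic error bound). *Let $S$ be $k$-regular with respect to a unit vector $\nu\ge0$. Then NBI with direction $-\nu$ satisfies, for every $\beta$,*
$$d(y(\beta),P(\beta))\le k^2\sum_i\beta_i\,d(P(\beta),A_i). \tag{2}$$
*Consequently, $m_{\rm rms}\ge1-k^2$ and $m_{\rm transl}\ge1-3k^2$.*

*Proof.* Write points as pairs in $\nu^\perp\times\mathbb R$. Let $A_i=(a_i,u(a_i))$, $\Phi\beta=(b,\bar u)$ and $P=P(\beta)=(p,u(p))$. Put $\Delta=|b-p|$ and $d_i=d(P,A_i)$. NBI returns $(b,u(b))$, so one may assume $\Delta>0$.

**Projection:** Let $K=\{(X,t)\mid X\in D,\ t\ge u(X)\}$. The nearest-point projections $\pi_D$ and $\pi_K$ onto these convex sets are 1-Lipschitz, by the classical Busemann–Feller lemma. If $X\in D$ and $t\le u(X)$, then $\pi_K(X,t)\in S$. Otherwise $\pi_K(X,t)$ would lie strictly above the graph, and a short step from it toward $(X,t)$ would stay in $K$ and reduce the distance.

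**Variation:** Let $(c_i,z_i):[0,1]\to S$ be a constant-speed shortest path from $P$ to $A_i$. For $\varepsilon>0$, define
$$\tilde c_i(t)=\pi_D\big(c_i(t)+\varepsilon(1-t)(b-p)\big),\qquad \tilde z_i(t)=z_i(t)-\varepsilon(1-t)k\Delta .$$
Since $|\tilde c_i-c_i|\le\varepsilon(1-t)\Delta$, one has $\tilde z_i\le u(\tilde c_i)$. Hence $\pi_K(\tilde c_i,\tilde z_i)$ is a path in $S$. It ends at $A_i$ and starts at a point $P'$ that does not depend on $i$. Therefore
$$d(P',A_i)^2\le\int_0^1|c_i'-\varepsilon(b-p)|^2+(z_i'+\varepsilon k\Delta)^2\,dt .$$
Multiplying by $\beta_i$, summing and using $\sum_i\beta_i(a_i-p)=b-p$ yields
$$f_\beta(P')\le f_\beta(P)-2\varepsilon\Delta^2+2\varepsilon k\Delta\,(\bar u-u(p))+\varepsilon^2(1+k^2)\Delta^2 .$$
As $P$ is a minimizer, letting $\varepsilon\to0$ gives $\Delta\le k(\bar u-u(p))$.

**Error bound:** The Lipschitz condition implies $u(a_i)-u(p)\le kd_i/\sqrt{1+k^2}$. Thus $\sqrt{1+k^2}\,\Delta\le k^2\sum_i\beta_id_i$. The left side bounds the length of the path in $S$ above the segment from $p$ to $b$. This proves (2), and Lemma 1 gives the remaining claims. ∎

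## 4 Lower Bounds for Arbitrary Methods

### 4.1 Undetected Cuts

Both lower bounds remove a randomly placed piece from a fixed problem. Hiding such a change from an oracle is a classical idea, used for example for volume computation [11]. The task here is to find small cuts that move the target far.

**Lemma 2.** *Let $Y\subset Y_0$ be problems with the same IM. Fix $\beta$ and the random choices of a method. If all points obtained on $Y_0$ belong to $Y$, the method returns the same point on both problems.*

*Proof.* If the lexicographically smallest minimizer over $Y_0$ lies in $Y$, it is also the lexicographically smallest minimizer over $Y$. Infeasibility on $Y_0$ implies infeasibility on $Y$. By induction, the two runs coincide. ∎

### 4.2 Fronts of Bounded Slope

Define
$$\varphi:=\frac{\pi}{2\sqrt{1+k^2}},\qquad G(k):=\frac{\cot\varphi}{\sqrt{1+k^2}}=\frac\pi4k^2+O(k^4).$$

**Theorem 3** (Exponential lower bound). *Let $0<k<1/\sqrt2$ and $\varepsilon>0$. There are $\kappa>0$ and $n_0$ with the following property. If $n\ge n_0$ is divisible by four, then for every method with budget $Q\le e^{\kappa n}$ there is a convex problem such that*

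*i) all three NBI variants of [1] shoot along $-\mathbf 1$, and $S$ is $k$-regular with respect to $\mathbf 1/\sqrt n$;*

*ii) each point of $S$ minimizes a weighted sum with weights in $[1-\sqrt2k,\,1+\sqrt2k]$;*

*iii) $m_{\rm transl}\le m_{\rm rms}\le1-G(k)+\varepsilon$.*

*Proof.* The metrics are invariant under uniform scaling. Hence the inner product $\langle y,y'\rangle=y^\top y'/n$ and its norm $\|\cdot\|$ may be used. Let $\theta\in(0,1/2]$ and $n\ge\max\{25,5/\theta\}$. The symbol $o(1)$ refers to $(\theta,1/n)\to(0,0)$, uniformly in all other data except $k$.

**Construction:** Let $v$ have $n/2$ entries $1$ followed by $n/2$ entries $-1$. With independent uniform signs $\zeta_l$, let
$$\xi=(\zeta_1,-\zeta_1,\dots,\zeta_{n/2},-\zeta_{n/2}).$$
The vectors $\mathbf 1,v,\xi$ are orthonormal. Write $x=\langle X,v\rangle$ and $z=\langle X,\xi\rangle$. Let $D\subset\mathbf 1^\perp$ be the convex hull of $\mathbf 1^\perp\cap[-2,2]^n$ and the points
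$$a_i=-v_iv-5(e_i-\mathbf 1/n).$$
Then $\|X\|\le2$ on $D$. Define the convex, $k$-Lipschitz functions
$$u_0(X)=k|x|,\qquad u_\xi(X)=k\sqrt{x^2+(z-\theta)_+^2}.$$
For $u=u_0$ and $u=u_\xi$, the sets $\{X+t\mathbf 1\mid X\in D,\ u(X)\le t\le2\}$ are convex problems $Y_0\supset Y_\xi$.

**Front and IM:** At each $X\in D$, the function $u$ has a subgradient $W=k(\alpha v+\alpha'\xi)$ with $\alpha^2+\alpha'^2\le1$. The point $X+u(X)\mathbf 1$ minimizes the weighted sum with weights $\mathbf 1-W$. These are positive and lie in the interval in ii). Hence $S$ is exactly the graph of $u$.

The $i$-th coordinate of $a_i$ is at most $-5.8$, and that of every other generator of $D$ is at least $-2$. Write $X=(1-\tau)a_i+\tau V$, with $V$ in the hull of the other generators. Passing from $a_i$ to $X$ increases $X_i+u(X)$ by at least $\tau(3.8-4k)$. Moreover, $|\langle a_i,\xi\rangle|=5/n\le\theta$. So all these problems have the same unique IM,
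$$A_i=a_i+k(1+5/n)\mathbf 1 .$$
They are affinely independent and lie in a hyperplane orthogonal to $\mathbf 1$. The rows of $\Phi$ are permutations of each other. Thus normalization is a uniform scaling with a shift, and the normal, quasi-normal and visual normal all point along $-\mathbf 1$. This proves i) and ii).

**A model surface:** Let $\Sigma\subset\mathbb R^3$ be the graph of $k\sqrt{x^2+z_+^2}$ over $\mathbb R^2$. Put $A^\pm=(\pm1,0,k)$ and $R=\sqrt{1+k^2}$. Intrinsically, $\Sigma$ is a cone. The rays through $A^\pm$ divide it into a sector of angle $2\varphi<\pi$, where $z\ge0$, and a sector of angle $\pi$.

Consider a point at distance $r$ from the apex, with angular distances $\omega_\pm\in[0,\pi]$ from $A^\pm$. Since $\omega_++\omega_-\ge2\varphi$,
$$h:=\tfrac12\sum_\pm d_\Sigma(\cdot,A^\pm)^2=r^2+R^2-rR(\cos\omega_++\cos\omega_-)\ge(r-R\cos\varphi)^2+R^2\sin^2\varphi .$$
The minimum $R^2\sin^2\varphi$ is attained only for $\omega_\pm=\varphi$ and $r=R\cos\varphi$. This is the point $M=(0,\cos\varphi,k\cos\varphi)$. Since $h$ is continuous with compact sublevel sets, near-minimizers are close to $M$.

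**Location of the target:** The shortest paths from $M$ to $A^\pm$ have length $R\sin\varphi$ and lie above the disc $x^2+z^2\le1$. The map $(x,z)\mapsto xv+(z+\theta)\xi$ sends this disc into $D$, because $\sqrt2+\theta\le2$. It therefore lifts both paths isometrically to the front of $Y_\xi$. Each IM lies within geodesic distance $o(1)$ of one of the two lifted endpoints. Hence
$$f_\beta(P(\beta))\le R^2\sin^2\varphi+o(1)\quad\text{for all }\beta,\qquad\rho\le R\sin\varphi+o(1). \tag{3}$$

Conversely, $X+u_\xi(X)\mathbf 1\mapsto(x,z-\theta,u_\xi(X))$ is a 1-Lipschitz map from $S$ to $\Sigma$. It sends half of the IM to $A^++o(1)$ and the other half to $A^-+o(1)$. The total weight of either half has mean $1/2$ and variance $1/(4(n+1))$. By Chebyshev's inequality, it is within $n^{-1/4}$ of $1/2$ with probability $1-o(1)$. For these $\beta$, (3) shows that the image of $P(\beta)$ minimizes $h$ up to $o(1)$. Therefore
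$$\langle P(\beta),\xi\rangle\ge\cos\varphi-o(1). \tag{4}$$

**Location of the output:** Fix $y=X+t\mathbf 1\in Y_0$. Then $\langle y,\xi\rangle=\frac1n\sum_l\zeta_l(X_{2l-1}-X_{2l})$, and the squared coefficients of the signs sum to at most $8/n$. Hoeffding's inequality gives
$$\Pr(\langle y,\xi\rangle>\theta)\le e^{-\theta^2n/16}.$$
Points of $Y_0$ with $\langle y,\xi\rangle\le\theta$ belong to $Y_\xi$, and the run on $Y_0$ does not depend on $\xi$. By Lemma 2, the output on $Y_\xi$ satisfies $\langle y(\beta),\xi\rangle\le\theta$ with probability at least $1-Qe^{-\theta^2n/16}$.

Set $\kappa=\theta^2/32$. By (4) and averaging over $\xi$, some $Y_\xi$ has
$$\bar e\ge(1-e^{-\kappa n})(\cos\varphi-o(1)).$$
Divide by the bound on $\rho$ in (3). Choosing first $\theta$ small and then $n_0$ large proves iii). ∎

**Remark 1** (Optimality of NBI). Consider $k$-regular fronts with many objectives. The worst-case value of $\bar e/\rho$ is at most $k^2$ with one optimization. It remains at least $G(k)-\varepsilon$ with $e^{\kappa n}$ optimizations, and $k^2/G(k)\to4/\pi$ as $k\to0$. For $k=1/2$, one has $G(k)\approx0.15$. So a metric of 90% cannot be guaranteed within this budget, even if every point of the front is supported by weights that differ by a factor below six.

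### 4.3 General Convex Problems

Without regularity, the obstruction appears already for three objectives and holds for every budget.

**Theorem 4** (Barrier for every budget). *Let $n\ge3$, $Q\in\mathbb N$ and $\varepsilon>0$. For every method with budget $Q$ there is a convex problem such that*

*i) the IM are unique and affinely independent, and they equal the regularized IM for all $0\le\delta\le1/(21n)$;*

*ii) the PF lies within distance $\varepsilon$ of a hyperplane;*

*iii) $m_{\rm transl}\le m_{\rm rms}\le\min\{0.85,\ 3/\sqrt n\}$, and $m_{\rm rms}\le0.81$ if $n=3$.*

It is classical that efficient sets can be unstable under small perturbations [12]. In the following construction, a small convex cut makes a thin slit of the front dominated. Paths between two groups of IM then have to pass through a distant gate.

**Construction.** Let $q=n-2$ and $\sigma_j=(-1)^{j+1}$. Put $c=1$ if $n=3$, and $c=0.9$ otherwise. In this subsection, points $X=(\lambda,\gamma)\in\mathbb R\times\mathbb R^q$ carry the norm $|X|^2=\lambda^2/2+|\gamma|^2$. Then
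$$L(X)=\big(\tfrac{1+\lambda}2,\ \tfrac{1-\lambda}2,\ \mathbf 1-\gamma\big)$$
is an isometry onto the hyperplane $y_1+y_2=1$. Define
$$a_1=(-1,0),\quad a_2=(1,0),\quad a_{2+j}=\big(\sigma_j\tfrac{1-c}c,\ e_j\big),\quad b_j(\lambda)=c(1+\sigma_j\lambda),$$
$$C=\{X\mid-\tfrac1{20}\le\lambda\le0,\ 0\le\gamma\le b(\lambda)\},\qquad D=\operatorname{conv}(C\cup\{a_1,\dots,a_n\}).$$
Each $a_i$ satisfies $0\le\gamma\le b(\lambda)$. Hence $C$ is exactly the part of $D$ with $-1/20\le\lambda\le0$. For $n=3$, the set $D$ is the triangle $a_1a_2a_3$.

Choose $\eta\in(0,1/20]$, an integer $N\ge Q/\eta$, and $w=\eta/(2N)$. A cut is specified by a position $r\in\{-w,-3w,\dots,-(2N-1)w\}$ and a nonempty set $T\subset\{1,\dots,q\}$. With $g=c\mathbf 1_T$, let
$$\psi_0=\eta\Big(\lambda^2+\frac{w^2}q\operatorname{sum}(\gamma)\Big),\qquad\chi=\eta\Big(2r\lambda-r^2+\frac{w^2}q\operatorname{sum}(\max\{\gamma,g\})\Big),$$
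and $\psi_{r,T}=\max\{\psi_0,\chi\}$. These functions are convex. For $\psi=\psi_0$ and $\psi=\psi_{r,T}$, the sets
$$\{L(X)+t\mathbf 1\mid X\in D,\ \psi(X)\le t\le1\}$$
are convex problems $Y_0\supset Y_{r,T}$. Since
$$\chi-\psi_0=\eta\Big(\frac{w^2}q\operatorname{sum}((g-\gamma)_+)-(\lambda-r)^2\Big), \tag{5}$$
they differ only where $|\lambda-r|<w$. These $N$ strips are disjoint and lie in $-\eta<\lambda<0$.

Constants in $O(\cdot)$ depend only on $n$. Appendix A shows that, for small $\eta$, all these problems satisfy i) with the same IM, $L(a_i)+\psi_0(a_i)\mathbf 1$. Normalization is therefore an affine map within $O(\eta)$ of the identity. The map from $X$ to the normalized point $L(X)+\psi(X)\mathbf 1$ differs from $L$ by $O(\eta)$, and it changes lengths by a factor $1+O(\eta)$. This also gives ii).

**Lemma 3** (Shape of the front). *The PF of $Y_0$ is the graph of $\psi_0$ over $D$. The PF of $Y_{r,T}$ is the graph of $\psi_{r,T}$ over the compact set*
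$$E=\{X\in D\mid\chi(X)\le\psi_0(X)\}\ \cup\ \{X\in C\mid\gamma\ge\min\{g,b(\lambda)\}\}.$$

*Proof.* Points above the graph are dominated. Suppose that a feasible point satisfies $L(X')+t'\mathbf 1\le L(X)+\psi(X)\mathbf 1$, and put $\Delta=\psi(X)-t'$. Then $|\lambda-\lambda'|\le2\Delta$ and $\gamma-\gamma'\le\Delta\mathbf 1$. The function $\psi$ is $2\eta$-Lipschitz in $\lambda$ and nondecreasing in $\gamma$, so
$$0\le\Delta\le\psi(X)-\psi(X')\le4\eta\Delta+\eta w^2\Delta .$$
This forces $\Delta=0$. Thus $X$ is dominated exactly when $\gamma$ can be increased within $D$, at fixed $\lambda$, without increasing $\psi$.

This is impossible where $\psi=\psi_0$, since $\psi_0$ is strictly increasing in $\gamma$. Where $\chi>\psi_0$, one has $X\in C$. There it is possible exactly when $\gamma_j<\min\{g_j,b_j(\lambda)\}$ for some $j$. ∎

Let $Z_T$ be the metric space obtained by gluing $D^-=D\cap\{\lambda\le0\}$ and $D^+=D\cap\{\lambda\ge0\}$ only along the *gate*
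$$\Gamma_T=\{(0,\gamma)\mid g\le\gamma\le c\mathbf 1\}.$$
Denote its metric by $d_T$, and put $O_T=(0,g)$.

Two published facts are needed. First, gluing two complete CAT(0) spaces along a closed convex subset gives a complete CAT(0) space (Reshetnyak's theorem, [13, Theorem II.11.1]). Second, in such a space the function $f^T_\beta=\sum_i\beta_id_T(\cdot,a_i)^2$ has a unique minimizer $P_T=P_T(\beta)$, and
$$f^T_\beta(X)\ge f^T_\beta(P_T)+d_T(X,P_T)^2\quad\text{for all }X \tag{6}$$
[14, Propositions 4.3 and 4.4]. Let $\rho_T^2$ be the minimum for $\beta=\mathbf 1/n$. The corresponding quantities for the uncut set $D$ are $P_0=\sum_i\beta_ia_i$ and $\rho_0^2=\frac1n\sum_i|a_i-\bar a|^2$, where $\bar a=\frac1n\sum_ia_i$.

**Lemma 4** (Limit of the targets). *For $Y_{r,T}$, one has $P(\beta)=L(P_T)+O(\sqrt\eta)$ and $\rho\le\rho_T+O(\eta)$, uniformly in $\beta$, $r$ and $N$. The same holds for $Y_0$ with $P_0$ and $\rho_0$.*

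*Proof.* Let $d_E$ be the intrinsic metric of $E$. For $X\in E$, let $\bar X$ be its nearest point in $D^-$ if $\lambda\le r$, and in $D^+$ otherwise. Then $|X-\bar X|=O(\eta)$. By (5), every point of $E$ with $\lambda=r$ satisfies $\min\{g,b(r)\}\le\gamma\le b(r)$. It is therefore within $O(\eta)$ of $\Gamma_T$. Every path that changes sides meets such a point, so
$$d_E(X,a_i)\ge d_T(\bar X,a_i)-O(\eta).$$

Conversely, $E$ contains the convex sets $D\cap\{\lambda\le-\eta\}$ and $D^+$. For each $(0,\gamma)\in\Gamma_T$, it also contains the path $\lambda\mapsto(\lambda,\min\{\gamma,b(\lambda)\})$, $-\eta\le\lambda\le0$. This path joins the two sets and has length $O(\eta)$. Moving $P_T$ by $O(\eta)$ into the convex set on its side thus gives a point $X'\in E$ with $d_E(X',a_i)\le d_T(P_T,a_i)+O(\eta)$ for all $i$.

If $X$ parameterizes the target, the two estimates imply $f^T_\beta(\bar X)\le f^T_\beta(P_T)+O(\eta)$, and (6) locates the target. The second estimate also bounds $\rho$. For $Y_0$, the same argument applies with the Euclidean metric on $D$. ∎

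**Lemma 5** (The target is near the gate). *For $X\in D^\pm$, let*
$$\Psi(X)=\big(\pm h(X),\ (\gamma_j)_{j\notin T}\big),\qquad h(X)^2=\frac{\lambda^2}2+\sum_{j\in T}(\gamma_j-c)^2 .$$
*Then $\Psi$ is 1-Lipschitz on $Z_T$, and*
$$\mathbb E|P_T-O_T|^2\le\frac{\sum_i|a_i-O_T|^2+\big|\sum_i\Psi(a_i)\big|^2}{n(n+1)}. \tag{7}$$

*Proof.* The map $\Psi$ is 1-Lipschitz on both pieces, and $h$ vanishes on the gate. This proves the first claim. Also, $|\Psi(X)|=|X-O_T|=d_T(X,O_T)$. With $\mu=\sum_i\beta_i\Psi(a_i)$ and $\Delta=|P_T-O_T|$,
$$f^T_\beta(P_T)\ge\sum_i\beta_i|\Psi(P_T)-\Psi(a_i)|^2\ge f^T_\beta(O_T)+\Delta^2-2\Delta|\mu| .$$
Together with (6) at $X=O_T$, this gives $\Delta\le|\mu|$. Finally, $\mathbb E\beta_i^2=2/(n(n+1))$ and $\mathbb E\beta_i\beta_j=1/(n(n+1))$ for $i\ne j$. So $\mathbb E|\mu|^2$ equals the right side of (7). ∎

*Proof of Theorem 4.* Only iii) remains. Let $L(X_0)$ be the orthogonal projection of the method's normalized output on $Y_0$ onto the hyperplane $y_1+y_2=1$. Choose $r$ uniformly at random. A fixed point of $Y_0$ is removed with probability at most $1/N$. By Lemma 2, the output changes with probability at most $Q/N\le\eta$. Lemma 4 then gives, for every $T$,
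$$\bar e(Y_0)\ge\mathbb E|X_0-P_0|-O(\sqrt\eta),\qquad\mathbb E_r\,\bar e(Y_{r,T})\ge\mathbb E|X_0-P_T|-O(\sqrt\eta). \tag{8}$$
By the triangle inequality, one of these problems satisfies
$$\frac{\bar e}\rho\ge\frac{\mathbb E|P_0-P_T|}{\rho_0+\rho_T}-O(\sqrt\eta). \tag{9}$$

**Three objectives:** Let $T=\{1\}$, so that the gate is the point $a_3$. The map $\Psi$ is real-valued and maps the polygonal path $a_1a_3a_2$ isometrically onto an interval. Hence $P_T$ is the point of this path with $\Psi=\mu$, and
$$P_T=(\beta_2-\beta_1,\ 1-|\beta_2-\beta_1|),\qquad P_0=(\beta_2-\beta_1,\ \beta_3).$$
Their distance is $2\min\{\beta_1,\beta_2\}$, which has mean $1/3$. Furthermore, $\rho_0=\sqrt5/3$ and $\rho_T=1$. The fraction in (9) equals $1/(3+\sqrt5)>0.19$.

**At least four objectives:** Let $T=\{1,\dots,q\}$ and $\Delta=|\bar a-O_T|$. Put
$$R^2=\frac1n\sum_i|a_i-O_T|^2=\Delta^2+\rho_0^2,$$
so that $\rho_T\le R$. The numbers $\Psi(a_i)$ cancel in pairs, except possibly for one of smallest absolute value. Hence (7) gives $\mathbb E|P_T-O_T|\le R/\sqrt n\le R/2$. Jensen's inequality gives $\mathbb E|P_0-O_T|\ge\Delta$. By Appendix B, $\rho_0^2\le\frac34\Delta^2$. The fraction in (9) is therefore at least
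$$\frac{\Delta-R/2}{\rho_0+R}\ge\frac{2-\sqrt7/2}{\sqrt3+\sqrt7}>0.15 .$$

**Many objectives:** Since $3/\sqrt{12}>0.85$, assume $n\ge13$. Choose $T$ uniformly among the sets of size $p=\lceil\sqrt n\,\rceil$. The function $X\mapsto\mathbb E_T|X-O_T|$ is convex and invariant under permutations of $\gamma$. It is thus minimized at a point with $\gamma=t\mathbf 1$, where the distance does not depend on $T$. Minimizing over $\lambda$ and $t$ gives
$$\mathbb E_T|X-O_T|\ge c\sqrt{p(1-p/q)}\quad\text{for all }X .$$
Now put $R^2=c^2p+1.01$. Appendix B verifies
$$\rho_T\le R,\qquad\mathbb E|P_T-O_T|\le\frac{1.21R}{\sqrt n},\qquad c\sqrt{p(1-p/q)}\ge\Big(1-\frac{1.54}{\sqrt n}\Big)R . \tag{10}$$
The point $X_0$ does not depend on $T$. Averaging (8) over $T$ therefore yields a pair $(r,T)$ with $\bar e/\rho\ge1-2.75/\sqrt n-O(\sqrt\eta)$.

In all three cases, a sufficiently small $\eta$ gives iii). ∎

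**Remark 2** (Sharpness for many objectives). By Lemma 1 and Theorem 4, the best value of $m_{\rm rms}$ that a fixed budget can guarantee on convex problems with $n\ge3$ lies in $[0,3/\sqrt n]$. In the limit $n\to\infty$, returning a random IM is therefore optimal in the worst case.

**Remark 3** (Relation to [1]). In [1], poor translation is anticipated for *pathological* fronts, on which the box spanned by the regularized IM contracts rapidly. By i), the box in Theorem 4 does not contract at all for $\delta\le1/(21n)$. For $n\le9$, this range contains the test value $\delta=0.005$ proposed there. Passing that test thus does not ensure a good translation.

The fronts in Theorem 4 do have extreme trade-offs, and their slits are too thin for a mesh of fixed resolution when $Q$ is large. The fronts in Theorem 3 have bounded trade-offs and no slits. Neither theorem affects the stability result of [1].

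## 5 Conclusion

Worst-case bounds were derived for the translation metric of IM-informed DM, evaluated on the exact front. NBI guarantees more than 91% on connected bi-objective fronts, and $m_{\rm rms}\ge1-k^2$ on $k$-regular fronts. For small $k$ and many objectives, a subexponential number of further scalarizations can reduce the latter error by a factor of at most about $4/\pi$. On general convex problems with at least three objectives, no fixed number of scalarizations guarantees more than 85%.

The exact constant between $\pi/4$ and 1 remains open, as does the best guarantee for each fixed $n\ge3$. Methods that inspect an explicit description of the problem are not covered by the lower bounds.

## A Individual Minima of the Problems in Theorem 4

The polytope $D$ is generated by the $a_i$ and, for $n\ge4$, by the vertices of $C$. The latter satisfy $\gamma\le0.945\cdot\mathbf 1$. Hence $L(D)\subset[0,1]^n$, $L_i(a_i)=0$, and $L_i(V)\ge1/20$ for every generator $V\ne a_i$.

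Let $\tilde e_i$ have the entry $1-(n-1)\delta$ in position $i$ and $\delta$ elsewhere. For $0\le\delta\le1/(21n)$,
$$\tilde e_i^\top\big(L(V)-L(a_i)\big)\ge\frac{1-(n-1)\delta}{20}-(n-1)\delta\ge\frac1{20n}.$$
By convex combination,
$$\tilde e_i^\top\big(L(X)-L(a_i)\big)\ge\frac{|X-a_i|}{20n\operatorname{diam}D}\quad\text{for all }X\in D.$$
For small $\eta$, the unique minimizer $a_i$ therefore persists under every perturbation with Lipschitz constant $O(\eta)$.

Adding $\psi$ is such a perturbation, and $\psi(a_i)=\psi_0(a_i)$ by (5). The case $\delta=0$ thus identifies the IM. Normalization is then another such perturbation, which gives the claim for the regularized IM. Finally, projection along $\mathbf 1$ maps the IM to the affinely independent points $L(a_i)$, so the IM are affinely independent.

## B Numerical Constants

Here $c=0.9$, so $\lambda^2/2=1/162$ at each $a_{2+j}$.

**At least four objectives.** The $\gamma$-part of $\bar a$ is $\mathbf 1/n$. Therefore
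$$\Delta^2\ge q\,(0.9-1/n)^2,\qquad\rho_0^2\le\frac{1+q/162+q(1-1/n)}n .$$
For $n=4$, this gives $\Delta^2\ge0.845$ and $\rho_0^2\le0.629$. For $n\ge5$, it gives $\Delta^2\ge1.47$ and $\rho_0^2\le1.01$. In both cases $\rho_0^2\le\frac34\Delta^2$.

**Proof of (10).** The first inequality follows from
$$\rho_T^2\le\frac1n\sum_i|a_i-O_T|^2=c^2p+\frac{1+q/162+q-2cp}n\le R^2 .$$

For the second, put $H^2=c^2p+1/162\le R^2$. Then $h(a_{2+j})^2$ equals $H^2$ for $j\notin T$ and $H^2-0.8$ for $j\in T$. The contributions of $a_1$ and $a_2$ cancel, and the signs $\sigma_j$ alternate. So the first component of $\sum_i\Psi(a_i)$ has absolute value at most $H+0.8p/H\le2R$. The other components have squared norm $q-p\le nR^2/4$, because $p\ge4$ implies $R^2\ge4$. For $n\ge13$, (7) gives
$$\mathbb E|P_T-O_T|^2\le\frac{1.25n+4}{n(n+1)}R^2\le\frac{1.45R^2}n,$$
and $\sqrt{1.45}<1.21$.

For the third, note that
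$$\frac{c\sqrt p}R=\Big(1+\frac{1.01}{0.81p}\Big)^{-1/2}\ge1-\frac{0.63}{\sqrt n},\qquad\frac pq\le\frac{\sqrt n+1}{n-2}\le\frac{1.51}{\sqrt n}<\frac59 .$$
Since $\sqrt{1-x}\ge1-0.6x$ on $[0,5/9]$, one has $\sqrt{1-p/q}\ge1-0.91/\sqrt n$. Multiplying the two bounds completes the proof.
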